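# Sharp Limits of Exact Guarantees for Wasserstein Distributionally Robust Models at the Critical Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical Wasserstein robust risk is known to lie between two true robust risks whose radii differ by $O(1/\sqrt n)$, uniformly over the losses and without additive error. This requires the radius to be less than half of a critical value $\rho_c$. We determine how far that range can be extended.

For logistic regression on a convex body in $\mathbb R^d$, the margin $1/\sqrt n$ persists at every radius below $\rho_c$. For $d\ge7$, we construct a body on which it jumps to $n^{-2/(d-2)}$ immediately above $\rho_c$, whatever the estimator, and we prove that no body is worse. For losses with growth of order $\kappa$ around their maximizers and entropy exponent $\alpha$, we find the optimal dimension-free margin across the transition. There is no transition when $\kappa\alpha<2$. When $\kappa\alpha>2$, the margin deteriorates polynomially in the distance to $\rho_c$ and reaches $n^{-1/(\kappa\alpha)}$.

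## 1 Introduction

### 1.1 Exact guarantees and the critical radius

Let $\widehat P_n$ be the empirical distribution of $n$ independent samples from $P$. Wasserstein distributionally robust optimization (WDRO) evaluates a loss $f$ by $\mathcal R_{\rho^2}(\widehat P_n,f)$, its largest expectation over the Wasserstein ball of radius $\rho$ around $\widehat P_n$. Asking this ball to contain $P$ leads to radii of order $n^{-1/d}$ (Mohajerin Esfahani and Kuhn, 2018).

Azizian, Iutzeler and Malick (2023), hereafter AIM, avoid this curse of dimensionality. Their Theorem 3.5 states that, with high probability and for all $f$ in a class $\mathcal F$,
$$
\mathcal R_{\rho^2-m}(P,f)\le \mathcal R_{\rho^2}(\widehat P_n,f)\le \mathcal R_{\rho^2+m}(P,f),\qquad m=O(\rho/\sqrt n).
$$
The left inequality, their Theorem 3.1, certifies the loss under distribution shifts of nearly the full radius $\rho$. It is *exact*: nothing is added to the computed value.

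Both theorems assume $\rho\le\rho_c/2-O(1/\sqrt n)$. The critical radius $\rho_c$ is the point at which some loss of the class saturates, meaning that its robust risk equals its maximum. Other losses may be far from saturation, and saturation alone contradicts neither inequality. One may therefore suspect that the restriction is an artifact of the proof, at least for linear models. We show that it is not.

### 1.2 Contributions and related works

We prove lower bounds that hold for all estimators, and we show that WDRO matches them up to constant factors.

- **Linear models.** Exact guarantees suffer from the curse of dimensionality above $\rho_c$. The worst-case margin is $n^{-2/(d-2)}$ for $d\ge7$. We also find the sharp trade-off between this margin and a small additive error (Theorems 3.1 and 3.2).
- **Classes with a growth condition.** We find the minimax margin jointly in $n$ and $\rho$ (Theorem 3.3). Under the assumptions of AIM, the factor $1/2$ can be replaced by any constant less than $1$, but not by $1$. For parametric classes satisfying those assumptions, the restriction can be removed.

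The closest work after AIM is Le and Malick (2025). They allow general costs and nonsmooth losses, but compare robust risks only below a quarter of the critical transport budget, which is again $\rho\le\rho_c/2$. Lee and Raginsky (2018) and Birrell and Shen (2026) treat any fixed radius, with additive errors. Gao (2023) obtains higher-order additive errors at vanishing radii. For linear models, Shafieezadeh-Abadeh et al. (2019) certify the unshifted risk at root-$n$ radii. We know of no earlier lower bound on the margin near or above $\rho_c$.

We use several existing ideas. Concentrating the dual objective divided by its multiplier is due to AIM. Our argument below $\rho_c$ is a variant of Lemma 4.1 of Le and Malick (2025). Rates $n^{-2/d}$ derived from the entropy of convex functions are familiar in empirical optimal transport (Chizat et al., 2020; Manole and Niles-Weed, 2024), as is the gain from a low-dimensional target (Hundrieser et al., 2022). Storing many convex objects in one body, using two extra dimensions, is inspired by the universal convex set of Grząślewicz (1981).

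Section 2 gives the setting, Section 3 the results and Section 4 the constructions. The appendices contain the proofs.

## 2 Setup and Assumptions

### 2.1 Robust risks and margins

The sample space $\Xi\subset\mathbb R^d$, with $d\ge3$, is a compact convex set with nonempty interior and diameter $\Delta$. Losses are continuous, and we write $Pf=\mathbb E_P[f]$. Let $W_2^2$ be the optimal transport cost for $c(\xi,\zeta)=\frac12\|\xi-\zeta\|^2$. Define
$$
\mathcal R_r(P,f)=\sup\{Qf: Q\text{ a distribution on }\Xi,\ W_2^2(P,Q)\le r\},
$$
$$
\rho_c^2=\inf_{f\in\mathcal F}P\big[\tfrac12\operatorname{dist}^2(\cdot,\arg\max f)\big].
$$
Throughout, $r=\rho^2>0$, and $\sup\emptyset=-\infty$.

An *estimator* computes a number $T(f)$ from the sample for each $f\in\mathcal F$. The WDRO estimator is $T(f)=\mathcal R_r(\widehat P_n,f)$. We study the event, assumed measurable,
$$
\forall f\in\mathcal F,\qquad \mathcal R_{r-m}(P,f)-\tau\le T(f)\le\mathcal R_{r+m}(P,f)+\tau. \tag{1}
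$$
We call $m$ the *margin* and $\tau$ the *residual*. Exact guarantees have $\tau=0$. We are interested in radii bounded away from zero, where margins on $\rho$ and on $\rho^2$ are equivalent.

A pair $(m,\tau)$ is *unattainable* on a family of distributions $\mathcal P$ if, for every estimator, (1) has probability at most $1/4$ under some $P\in\mathcal P$.

We call $\mathcal P$ *regular* if:

- it contains the uniform distribution $P_0$ on a compact subset of the interior of $\Xi$;
- its members have densities between $1/2$ and $3/2$ with respect to $P_0$;
- its members all have the same critical radius $\rho_c>0$.

### 2.2 Assumptions on the losses

We consider two separate settings. The first includes logistic regression, for which $\ell(z)=\log(1+e^z)$.

**Assumption L.** $\mathcal F=\{\xi\mapsto\ell(\langle\theta,\xi\rangle):\|\theta\|=1\}$, where $\ell\in C^2(\mathbb R)$ and $\ell'>0$.

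For the second, let $N(t,\mathcal F)$ be the covering number in the uniform norm.

**Assumption G$(\kappa,\alpha)$**, for $\kappa\ge2$ and $\alpha>0$. There is $A>0$ such that $\log N(t,\mathcal F)\le At^{-\alpha}$ for $0<t\le1$, and every $f\in\mathcal F$ satisfies
$$
\|f\|_\infty\le A,\qquad \max f-f\ge A^{-1}\operatorname{dist}^\kappa(\cdot,\arg\max f).
$$

Since $\Xi$ is bounded, the growth inequality with $\kappa=2$ is equivalent to Assumption 5 of AIM.

## 3 Main results and discussions

### 3.1 The curse of dimensionality for linear models

For $d\ge7$ and $0\le\tau\le1/e$, set
$$
m_n(\tau)=\frac1{\sqrt n}\,\min\Big(n,\log\frac1\tau\Big)^{\frac12-\frac2{d-2}},\qquad\text{so that}\quad m_n(0)=n^{-2/(d-2)}.
$$

**Theorem 3.1.** *Let $d\ge7$ and let $\ell$ be as in Assumption L. There are a convex body $\Xi\subset\mathbb R^d$ and a regular family $\mathcal P$ such that, for every $\rho\in(\rho_c,2\rho_c]$, the following holds for some $a>0$.*

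*(i) Under $P_0$, with probability tending to one, there are $f\in\mathcal F$ and a distribution $Q$ on $\Xi$ with*
$$
W_2^2(P_0,Q)\le\rho^2-a\,n^{-2/(d-2)}\qquad\text{and}\qquad Qf>\mathcal R_{\rho^2}(\widehat P_n,f).
$$

*(ii) For all large $n$ and all $\tau\in[0,n^{-2}]$, the pair $(a\,m_n(\tau),\tau)$ is unattainable on $\mathcal P$.*

The body depends on neither $n$ nor $\rho$, and the example satisfies Assumptions 1–4 of AIM. Part (i) shows that the one-sided shift certificate fails for a single uniform distribution. Part (ii) shows that no other estimator can restore the two-sided guarantee.

The exponent and the location of the transition are both optimal.

**Theorem 3.2.** *Under Assumption L, for every $\Xi$ and $P$, the WDRO estimator satisfies (1) with probability at least $1-\delta$, with*
$$
m=C\Big(m'+\sqrt{\log(2/\delta)/n}\Big),
$$
*in each of the following cases.*

| Radius | Dimension | Residual | $m'$ |
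|---|---|---|---|
| all $\rho$ at once | $d\ge7$ | any given $\tau\in[0,1/e]$ | $m_n(\tau)$ |
| all $\rho$ at once | $d=6$ | $0$ | $n^{-1/2}\log(en)$ |
| all $\rho$ at once | $d\le5$ | $0$ | $n^{-1/2}$ |
| fixed $\rho<\rho_c$ | any $d$ | $0$ | $n^{-1/2}$ |

*The constant $C$ depends only on $\Xi$ and $\ell$, and in the last row also on $P$ and $\rho$.*

These theorems measure the price of exactness. Above $\rho_c$, a residual $n^{-2}$ costs a power of $\log n$ in the margin, whereas a zero residual costs a power of $n$. In particular, the violations in Theorem 3.1(i) are necessarily very small in loss value.

### 3.2 The transition under a growth condition

Set
$$
\eta_n=\max\Big(1-\frac{\rho^2}{\rho_c^2},\ n^{-1/(\kappa\alpha)}\Big),\qquad
m_n^*(\rho)=\begin{cases}
n^{-1/2}&\text{if }\alpha<2/\kappa,\\
n^{-1/2}\,\eta_n^{\,1-\kappa\alpha/2}&\text{if }2/\kappa<\alpha<2,\\
n^{-1/\alpha}\,\eta_n^{\,1-\kappa}&\text{if }\alpha>2.
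\end{cases}
$$

**Theorem 3.3.** *Let $\kappa\ge2$ and $\alpha\notin\{2/\kappa,2\}$.*

*(i) Suppose that G$(\kappa,\alpha)$ holds and $\rho_c>0$. For every $\rho>0$, with probability at least $1-\delta$, the WDRO estimator satisfies (1) with $\tau=0$ and*
$$
m=C\Big(m_n^*(\rho)+\sqrt{\log(2/\delta)/n}\Big).
$$
*The constant depends only on $\kappa,\alpha,A,\Delta,\rho_c$.*

*(ii) Let $d\ge\max(3,2\kappa\alpha+1)$. There are a box $\Xi\subset\mathbb R^d$, a class $\mathcal F$ satisfying G$(\kappa,\alpha)$, a regular family $\mathcal P$ and $a>0$ such that $(a\,m_n^*(\rho),0)$ is unattainable for all $n\ge1$ and all $\rho\in[\rho_c/4,2\rho_c]$. The class is bounded in $C^2$, and $\inf_{f,P}P\|\nabla f\|^2>0$.*

Take $\kappa=2$ and $1<\alpha<2$. The example then satisfies Assumptions 1–5 of AIM, and both entropy integrals in their bounds are finite. The optimal margin is of order
$$
n^{-1/2}(\rho_c-\rho)^{1-\alpha}
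$$
until $\rho_c-\rho$ reaches $n^{-1/(2\alpha)}$, and of order $n^{-1/(2\alpha)}$ afterwards. Thus a root-$n$ margin is impossible along any sequence of radii tending to $\rho_c$.

**Remark 3.4.** For $\kappa=2$ and $\alpha>2$, the example still satisfies Assumptions 1–5 of AIM, but its Dudley integral is infinite. Finiteness of that integral, which Appendix A.4 of AIM deduces from compactness, must therefore be assumed, as Le and Malick (2025) do.

### 3.3 Idea of the proofs

**Duality.** Set $g_f=\max f-f$ and define the *potentials*
$$
u_{f,\mu}(\xi)=\min_{\zeta\in\Xi}\{c(\xi,\zeta)+\mu g_f(\zeta)\},\qquad\mu>0.
$$
Strong duality (Blanchet and Murthy, 2019), with multiplier $1/\mu$, gives for $r>0$
$$
\max f-\mathcal R_r(P,f)=\sup_{\mu>0}\frac{Pu_{f,\mu}-r}{\mu}. \tag{2}
$$
The inequality $\ge$ is elementary and holds for every real $r$. The margin is therefore governed by the deviations $(\widehat P_n-P)u_{f,\mu}$.

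**Lower bounds.** Below $\rho_c$, only bounded values of $\mu$ matter. Near and above $\rho_c$, large values of $\mu$ magnify the landscape around the maximizers. We place many different patterns there. We then tune an additional parameter so that the pattern is the one relevant at the prescribed radius.

**The exponent $d-2$.** The potential of a linear loss depends only on a cap of $\Xi$. At resolution $t$, either this cap is close to an affine subspace of codimension two, or the scaled parameter is close to one of polynomially many rays. Caps of the first kind have the entropy of convex functions in $d-2$ variables. Those of the second kind contribute only logarithmic entropy.

## 4 Examples

**Example 4.1 (No transition).** A class with a Lipschitz parametrization by a compact subset of $\mathbb R^p$ satisfies the entropy condition for every $\alpha>0$. If it has uniform growth of some order $\kappa$ and $\rho_c>0$, Theorem 3.3(i) gives a root-$n$ margin at every radius. This covers logistic regression on a Euclidean ball, where $\kappa=2$.

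The next two examples share some notation. Write $\xi=(x,y)$ with $x\in\mathbb R^k$ and $k\ge2$. Given a uniform law $\nu$ for $y$, let
$$
\mathcal P=\{p(x)\,dx\otimes\nu:\ p\text{ a density on }[3,4]^k,\ \tfrac12\le p\le\tfrac32\}.
$$
Fix a nonzero smooth function $b$ supported in $(0,\frac12)^k$, with $0\le b\le1$, $\|\nabla b\|\le1$ and $\|\nabla^2b\|_{\rm op}\le1$. Divide $[3,4]^k$ into $M=q^k$ cubes of side $1/q$, with lower corners $x_j$. For $J\subset\{1,\dots,M\}$, set
$$
B_{q,J}(x)=\sum_{j\in J}b\big(q(x-x_j)\big).
$$

**Example 4.2 (The body of Theorem 3.1).** Let $k=d-2$, $R=5\sqrt k$ and $e_\varphi=(\cos\varphi,\sin\varphi)$. Let $\nu$ be uniform on the disk of center $e_0/4$ and radius $1/4$. Fix a sufficiently large integer $l_0=l_0(k)$.

For each *level* $l\ge l_0$, put $q_l=\lfloor l^{1/k}\rfloor$. List the pairs
$$
(J,s),\qquad J\subset\{1,\dots,q_l^k\},\quad s\in2^{-6l}\mathbb Z\cap[0,\tfrac14],
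$$
grouped by $J$ and with $s$ increasing within each group. There are at most $2^{7l}$ pairs. To pair number $i=0,1,\dots$, assign the angle $\varphi=2^{-l}+i2^{-8l}$, of level $l(\varphi)=l$, and the functions
$$
w_\varphi(x)=s\Big(\tfrac12\|x\|^2+q_l^{-2}B_{q_l,J}(x)\Big),\qquad
\psi_\varphi(x)=\sup_{z\in\mathbb R^k}\big\{w_\varphi(x+z)-\tfrac12\|z\|^2\big\}.
$$
The body is a product of two balls with one shallow cut for each assigned angle:
$$
\Xi=\big\{(x,y):\ \|x\|\le R,\ \|y\|\le1,\ \langle e_\varphi,y\rangle+2^{-18l(\varphi)}\psi_\varphi(x)\le1\text{ for all assigned }\varphi\big\}.
$$

**Example 4.3 (The class of Theorem 3.3).** Let $k=d-1$ and let $\nu$ be uniform on $[0,1]$. Set
$$
\mu_0=2^{-\kappa-5},\qquad s_1=6+4/\mu_0,\qquad\Xi=[2,5]^k\times[-1,s_1].
$$
Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[0,s_1/\mu_0]$. The class consists of the functions
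$$
f(x,y)=-|s-y|^\kappa\Big(1+\beta\,\chi\Big(\frac{s-y}\eta\Big)B_{q,J}(x)\Big),
$$
where $s\in[2,s_1]$, $\eta,\beta\in\{1,\frac12,\frac14,\dots\}$, $q=8\lceil(\beta\eta^\kappa)^{-\alpha/k}\rceil$, and $J\subset\{1,\dots,q^k\}$.

## 5 Conclusion and perspectives

The critical radius is a statistical threshold for exact guarantees, even for logistic regression. Under a growth condition, whether this threshold is felt depends on the product $\kappa\alpha$.

Our lower bounds concern shift guarantees that hold uniformly over the class. They do not affect the bound on the unshifted risk $Pf$, which extends to larger radii by monotonicity. We have not determined the sharp rates in the borderline cases $d=6$, $\kappa\alpha=2$ and $\alpha=2$, nor in dimensions below those of Theorem 3.3(ii).

# Appendices

Appendix A collects the common tools. Appendices B, C and D prove Theorems 3.1, 3.2 and 3.3. Constants denoted by $C$, or hidden in $O$, $\lesssim$ and $\asymp$, have only the dependencies allowed in the theorem being proved.

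## A Preliminaries

### A.1 From potentials to margins

Each $u_{f,\mu}$ is $\Delta$-Lipschitz and takes values in $[0,\Delta^2/2]$. As $\mu\to\infty$, it increases to $u_{f,\infty}=\frac12\operatorname{dist}^2(\cdot,\arg\max f)$.

Let $\mathcal U_\Lambda=\{u_{f,\mu}:f\in\mathcal F,\ 0<\mu\le\Lambda\}$. We have
$$
\|u_{f,\mu}-u_{f',\mu'}\|_\infty\le2\mu\|f-f'\|_\infty+2|\mu-\mu'|\,\|f'\|_\infty.
$$
Hence, for bounded $\mathcal F$,
$$
\log N(t,\mathcal U_\Lambda)\le\log N\big(t/(4\Lambda),\mathcal F\big)+\log(2+C\Lambda/t). \tag{3}
$$

We use Dudley's bound combined with the bounded differences inequality (Wainwright, 2019, Chapters 4 and 5). If $\mathcal U$ has values in $[0,\Delta^2/2]$ and $t_0\in[0,\frac12]$, then with probability at least $1-\delta$,
$$
\sup_{u\in\mathcal U}|(\widehat P_n-P)u|\le C_\Delta\Big(t_0+\frac1{\sqrt n}\int_{t_0}^1\sqrt{\log N(t,\mathcal U)}\,dt+\sqrt{\frac{\log(2/\delta)}n}\Big). \tag{4}
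$$

**Lemma A.1.** *Fix $f$ and $\Lambda\in(0,\infty]$, and suppose that $|(\widehat P_n-P)u_{f,\mu}|\le m$ for all $\mu\le\Lambda$. Then the WDRO estimator satisfies the inequalities in (1) for this $f$, at every radius, with $\tau=\Delta^2/(2\Lambda)$. They hold with $\tau=0$ if*
$$
r+3m\le2Pu_{f,\Lambda/2}-Pu_{f,\Lambda}. \tag{5}
$$

*Proof.* Let $G_r(P)\ge0$ be the left side of (2). We must show that
$$
G_r(\widehat P_n)\le G_{r-m}(P)+\tau,\qquad G_{r+m}(P)\le G_r(\widehat P_n)+\tau.
$$
Expand each left side by (2). The terms with $\mu\le\Lambda$ satisfy the required bound with $\tau=0$. The others are at most $\Delta^2/(2\Lambda)$. This proves the first claim.

For the second, let $(P',r')$ be $(\widehat P_n,r)$ or $(P,r+m)$. The function $\lambda\mapsto\lambda(P'u_{f,1/\lambda}-r')$ is concave, because $\lambda u_{f,1/\lambda}$ is a minimum of affine functions of $\lambda$. By (5), its value at $2/\Lambda$ is at least its value at $1/\Lambda$. It is thus nondecreasing on $(0,1/\Lambda]$, and the terms with $\mu>\Lambda$ can be discarded. ∎

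### A.2 Separating two robust risks

**Lemma A.2.** *Let $S:\Xi\to\Xi$ be Borel, with $r-m-\epsilon\le P[c(\xi,S\xi)]\le r-m$. Suppose that a function $v$ satisfies*
$$
c(\xi,S\xi)+\mu g_f(S\xi)-\epsilon\le v(\xi)\le u_{f,\mu}(\xi)+\epsilon\qquad\text{on }\Xi.
$$
*Then, for every distribution $P'$ on $\Xi$,*
$$
\mu\big[\mathcal R_{r-m}(P,f)-\mathcal R_{r+m}(P',f)\big]\ge(P'-P)v-2m-3\epsilon.
$$

*Proof.* The image of $P$ under $S$ is feasible at budget $r-m$. Therefore
$$
\mu[\max f-\mathcal R_{r-m}(P,f)]\le\mu P(g_f\circ S)\le Pv-(r-m)+2\epsilon.
$$
By (2), $\mu[\max f-\mathcal R_{r+m}(P',f)]\ge P'v-\epsilon-(r+m)$. Subtract the two inequalities. ∎

### A.3 Reduction to testing

We use the notation of Section 4. Let $M=q^k\ge64$ and $\gamma=\frac1{10}\min(1,\sqrt{M/n})$. Call $(P,P',J)$ a *test triple* if:

- $P,P'\in\mathcal P$ and $|J|\ge M/16$;
- $P'-P=\gamma\,dx\otimes\nu$ on $\{B_{q,J}>0\}$;
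- $(P'-P)\|x\|^2=0$.

**Lemma A.3.** *If every test triple admits $f\in\mathcal F$ with $\mathcal R_{r-m}(P,f)>\mathcal R_{r+m}(P',f)+2\tau$, then $(m,\tau)$ is unattainable on $\mathcal P$.*

*Proof.* Let $h(z)=\operatorname{sign}\big((z_1-\frac12)(z_2-\frac12)\big)$ on $[0,1]^k$, and $h=0$ elsewhere. This function equals $1$ on the support of $b$ and is orthogonal to every function of a single coordinate. For $\omega\in\{0,1\}^M$, let $P_\omega\in\mathcal P$ have $x$-density
$$
1+\gamma\sum_j\omega_j\,h\big(q(x-x_j)\big).
$$
Then $\mathrm{KL}(P_\omega^{\otimes n}|P_0^{\otimes n})\le n\gamma^2\le M/100$.

The Varshamov–Gilbert lemma gives $N\ge2^{M/8}$ words at pairwise Hamming distance at least $M/8$ (Tsybakov, 2009, Chapter 2). Any two of them, suitably ordered, give a test triple with $J=\{j:\omega'_j>\omega_j\}$. By hypothesis, the $N$ corresponding events (1) are disjoint. Fano's inequality shows that one of them has probability, under its own distribution, at most
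$$
\frac{M/100+\log2}{\log N}\le\frac{8}{100\log2}+\frac8M<\frac14.\qquad∎
$$

## B Lower bound for linear models

We prove Theorem 3.1 for Example 4.2, where $k\ge5$.

**Step 1: the body.** We have $0\preceq\nabla^2w_\varphi\preceq\frac12I$, and both $w_\varphi$ and its gradient vanish at $0$. Thus $0\le w_\varphi(x)\le\frac14\|x\|^2$. It follows that $\psi_\varphi$, a supremum of convex functions, is convex and satisfies $0\le\psi_\varphi(x)\le\frac12\|x\|^2$. Moreover,
$$
\psi_\varphi(x')+\tfrac12\|x-x'\|^2\ge w_\varphi(x),\quad\text{with equality if }x'=x-\nabla w_\varphi(x). \tag{6}
$$
The equality is the first-order condition of the concave problem defining $\psi_\varphi(x')$. The map $x\mapsto x-\nabla w_\varphi(x)$ is $1$-Lipschitz and fixes $0$, so it preserves the ball of radius $R$.

The set $\Xi$ is therefore compact and convex. For large $l_0$ it contains $\{\|x\|\le R,\ \|y\|\le\frac34\}$, so the support of $P_0$ lies in its interior.

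An angle $\varphi$ of level $l$ is at distance at least $2^{-8l-8}$ from $0$ and from every other assigned angle. For any such $\varphi'$ and large $l_0$,
$$
1-\cos(\varphi-\varphi')\ge2^{-16l-18}\ge2^{-18l}R^2/2.
$$
So the cut at $\varphi$ removes no point $(x,\lambda e_{\varphi'})$ with $\|x\|\le R$ and $0\le\lambda\le1$. Consequently, for $\|x\|\le R$ and every assigned $\varphi$,
$$
(x,e_0)\in\Xi,\qquad\big(x,(1-2^{-18l(\varphi)}\psi_\varphi(x))e_\varphi\big)\in\Xi. \tag{7}
$$

**Step 2: the critical radius.** For every real $\varphi$,
$$
\bar c(\varphi):=\int\tfrac12\|y-e_\varphi\|^2\,d\nu=\tfrac{19}{64}+\tfrac14(1-\cos\varphi).
$$
We claim that $\rho_c^2=19/64$ for every $P\in\mathcal P$.

The sets $\arg\max f$ are the exposed faces $F$ of $\Xi$. Call $P[\frac12\operatorname{dist}^2(\cdot,F)]$ the cost of $F$. By (7), the direction $(0,e_0)$ exposes $\{\|x\|\le R\}\times\{e_0\}$, whose cost is $19/64$.

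Take any exposed face $F$ and a point of its relative interior. This point is on the boundary of $\Xi$. Near a point with $\|y\|<1$, all but finitely many cuts are redundant, so some constraint defining $\Xi$ is active there. By convexity, that constraint is active on all of $F$. There are three cases.

- If $\|x\|=R$ on $F$, the cost is at least $k/2$.
- If $\|y\|=1$ on $F$, then $y$ is constant on $F$, and the cost is at least $\min\bar c=19/64$.
- If a cut $\varphi$ of level $l$ is active, then $\|y-e_\varphi\|^2\le2(1-\langle e_\varphi,y\rangle)\le2^{-18l}R^2$ on $F$. The cost is at least $\bar c(\varphi)-2R\,2^{-9l}$. This exceeds $19/64$ for large $l_0$, since $\bar c(\varphi)-\bar c(0)\ge4^{-l}/16$.

The claim follows, and $\mathcal P$ is regular.

**Step 3: the potentials.** Fix $\varphi$ of level $l$. Define
$$
f_\varphi(x,y)=\ell(\langle e_\varphi,y\rangle),\qquad\mu=2^{18l}/\ell'(1),\qquad v_\varphi(x,y)=w_\varphi(x)+\tfrac12\|y-e_\varphi\|^2,
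$$
$$
S_\varphi(x,y)=\big(x',(1-2^{-18l}\psi_\varphi(x'))e_\varphi\big),\qquad x'=x-\nabla w_\varphi(x).
$$
By (7), $S_\varphi$ maps $\Xi$ into itself and $\max f_\varphi=\ell(1)$. Taylor's formula and the equality in (6) give
$$
c(\xi,S_\varphi\xi)+\mu g_{f_\varphi}(S_\varphi\xi)=v_\varphi(\xi)+O(2^{-18l}).
$$

Conversely, let $\zeta=(x'',y'')$ attain $u_{f_\varphi,\mu}(\xi)$, and put $z=1-\langle e_\varphi,y''\rangle$. Since $\mu g_{f_\varphi}(\zeta)\le\Delta^2/2$ and $\ell'$ is bounded away from zero on $[-1,1]$, we have $z=O(2^{-18l})$. Hence $\|y''-e_\varphi\|\le\sqrt{2z}=O(2^{-9l})$. The cut at $\varphi$ gives
$$
\mu g_{f_\varphi}(\zeta)=2^{18l}\big(z+O(z^2)\big)\ge\psi_\varphi(x'')-O(2^{-18l}).
$$
With (6), this yields $u_{f_\varphi,\mu}\ge v_\varphi-O(2^{-9l})$.

**Step 4: matching the radius.** Fix $r\in(\rho_c^2,4\rho_c^2]$ and $0\le m\le(r-\rho_c^2)/2$. Fix also $P\in\mathcal P$, a large level $l$ and a set $J$. For the angle assigned to $(J,s)$,
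$$
P[c(\xi,S_\varphi\xi)]=\bar c(\varphi)+s^2V+O(2^{-18l}),\qquad V=\tfrac12P\|x+q_l^{-2}\nabla B_{q_l,J}\|^2.
$$
Here $16<\frac12(3\sqrt5-1)^2\le V\le C$.

At $s=0$ this cost is $\rho_c^2+O(4^{-l})<r-m$. At $s=\frac14$ it is at least $\rho_c^2+1-O(2^{-18l})>4\rho_c^2$. Consecutive values of $s$ have consecutive angles, so the cost moves in steps of size $O(2^{-6l})$.

Some $s$ therefore gives a cost in $[r-m-C2^{-6l},\,r-m]$. For large $l$, this $s$ is at least a constant $s_0(r)>0$. By Step 3 and Lemma A.2, for every $P'$,
$$
\mu\big[\mathcal R_{r-m}(P,f_\varphi)-\mathcal R_{r+m}(P',f_\varphi)\big]\ge(P'-P)v_\varphi-2m-C2^{-6l}. \tag{8}
$$

**Step 5: proof of (i).** Take $q=\lceil(2n)^{1/k}\rceil$ and $l=q^k$. Let $J$ be the set of cubes containing a sample, and write $\bar b=\int b$.

At most half of the cubes belong to $J$, so $P_0B_{q,J}\le\bar b/2$. On the sample, $B_{q,J}$ agrees with the sum of all $M$ bumps, which is bounded by $1$ and has mean $\bar b$. Apply Chebyshev's inequality to this sum and to $\|x\|^2$, $\|y\|^2$ and $y$. For the angle chosen in Step 4 with $P=P_0$, we obtain
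$$
(\widehat P_n-P_0)v_\varphi\ge\tfrac12s_0\bar b\,q^{-2}-O_{\mathbb P}(n^{-1/2}).
$$
Since $k>4$, the term $q^{-2}\asymp n^{-2/k}$ dominates. Take $P'=\widehat P_n$ and $m=an^{-2/k}$ in (8), with $a$ small. With probability tending to one,
$$
\mathcal R_{r-m}(P_0,f_\varphi)>\mathcal R_{r+m}(\widehat P_n,f_\varphi)\ge\mathcal R_r(\widehat P_n,f_\varphi).
$$

**Step 6: proof of (ii).** Take $l=\min\big(n,\lfloor\frac1{24}\log_2(1/\tau)\rfloor\big)$, with $l=n$ if $\tau=0$. Uniformly over $\tau\le n^{-2}$,
$$
l\to\infty,\qquad2^{-6l}=O(n^{-1/2}),\qquad\mu\tau=O(2^{-6l}).
$$
Also $M=q_l^k\asymp l$ and $M\le n$. For any test triple, the angle chosen in Step 4 satisfies
$$
(P'-P)v_\varphi=s\,q_l^{-2}\,\gamma\,\bar b\,\frac{|J|}M\gtrsim\frac{l^{1/2-2/k}}{\sqrt n}\asymp m_n(\tau).
$$
This dominates $n^{-1/2}$. For $m=a\,m_n(\tau)$, with $a$ small and $n$ large, the right side of (8) exceeds $2\mu\tau$. Lemma A.3 concludes the proof. ∎

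## C Upper bound for linear models

### C.1 Entropy of the caps of a convex body

Let $k=d-2$. For $\theta\in\mathbb R^d$, define
$$
g_\theta(\zeta)=\max_{\zeta'\in\Xi}\langle\theta,\zeta'-\zeta\rangle,\qquad v_\theta(\xi)=\min_{\zeta\in\Xi}\{c(\xi,\zeta)+g_\theta(\zeta)\}.
$$

**Lemma C.1.** *For $0<t\le1$, we have $\log N(t,\{v_\theta:\theta\in\mathbb R^d\})\le Ct^{-k/2}$, where $C$ depends only on $d$ and $\Delta$.*

*Proof.* Translate $\Xi$ so that it contains $0$. It suffices to construct a cover of radius $Ct$. After splitting into $2d$ cases and changing coordinates, we may assume that $\theta=(\theta',\lambda)\in\mathbb R^{d-1}\times\mathbb R$ with $\lambda\ge\|\theta\|/\sqrt d$. The minimum defining $v_\theta$ is attained in the cap
$$
K_\theta=\{\zeta\in\Xi:g_\theta(\zeta)\le\Delta^2/2\}.
$$

**Step 1: a dichotomy.** Let $\pi$ be the projection on the first $d-1$ coordinates. The function $\bar y(z)=\max\{y:(z,y)\in\Xi\}$ is concave on $\pi\Xi$. Fix a $t$-net of $\pi\Xi$ with at most $Ct^{1-d}$ points. At each net point $z$ interior to $\pi\Xi$, choose a supergradient $p_z$ of $\bar y$. Let $\mathcal N$ consist of $0$ and the vectors $(-p_z,1)$.

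We claim that one of the following holds:

(a) $\theta=\lambda\mathbf n+w$, with $\mathbf n\in\mathcal N$ and $\|w\|\le C/t$;

(b) $K_\theta$ is within distance $Ct$ of a $k$-dimensional affine subspace.

If $\|\theta\|\le1/t$, then (a) holds with $\mathbf n=0$. Assume now that $\|\theta\|>1/t$.

Suppose first that $\pi K_\theta$ contains a ball of radius $2t$. It then contains the ball of radius $t$ around some net point $z$. On this ball, the convex function $z'\mapsto g_\theta(z',\bar y(z'))$ lies in $[0,\Delta^2/2]$, because $\lambda\ge0$. It has the subgradient $-(\theta'+\lambda p_z)$ at $z$. Hence $\|\theta'+\lambda p_z\|\le\Delta^2/(2t)$, which gives (a).

Otherwise, John's ellipsoid theorem shows that the convex set $\pi K_\theta$ has width at most $4dt$ in some unit direction $e$. Thus $K_\theta$ has width $O(t)$ in direction $(e,0)$. It also has width at most $\Delta^2t/2$ in direction $\theta/\|\theta\|$. The component of $\theta/\|\theta\|$ orthogonal to $(e,0)$ has norm at least $1/\sqrt d$. So $K_\theta$ has width $O(t)$ in two orthogonal directions, which gives (b).

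**Step 2: case (a).** The map $\theta\mapsto v_\theta$ is $\Delta$-Lipschitz for the uniform norm. We may thus restrict $w$ to a net of $(C/t)^{2d}$ points. For fixed $\mathbf n$ and $w$, we have $v_{\lambda\mathbf n+w}=V_\lambda-a_\lambda$, where
$$
V_\lambda(\xi)=\min_\Xi\{c(\xi,\cdot)+\lambda g_{\mathbf n}+g_w\},\qquad a_\lambda=\min_\Xi\{\lambda g_{\mathbf n}+g_w\}.
$$
Both are nondecreasing in $\lambda\ge0$. Both lie in $[0,C/t]$, as one sees by evaluating at a zero of $g_{\mathbf n}$.

Round $a_\lambda$, and the values of $V_\lambda$ on a $t$-net of $\Xi$, down to multiples of $t$. The resulting vector has $O(t^{-d})$ monotone coordinates, each taking $O(t^{-2})$ values. It therefore takes only $O(t^{-d-2})$ values as $\lambda$ varies. Since $V_\lambda$ is $\Delta$-Lipschitz, this vector determines $v_{\lambda\mathbf n+w}$ up to $Ct$. Case (a) thus has entropy $O(\log(2/t))$.

**Step 3: case (b).** Round an origin and an orthonormal basis of the affine subspace to precision $t$. This gives a vector $\zeta_0$ and a $d\times k$ matrix $E$, chosen among at most $(C/t)^{d^2}$ bounded pairs. Every $\zeta\in K_\theta$ can be written as
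$$
\zeta=\zeta_0+Ez(\zeta)+O(t),\qquad\|z(\zeta)\|\le C.
$$
Consequently,
$$
v_\theta(\xi)=\tfrac12\|\xi\|^2-\langle\xi,\zeta_0\rangle-\Psi(E^\top\xi)+O(t),
$$
where
$$
\Psi(p)=\sup_{\zeta\in K_\theta}\big\{\langle p,z(\zeta)\rangle-\tfrac12\|\zeta\|^2-g_\theta(\zeta)\big\}.
$$
The functions $\Psi$ are convex, uniformly bounded and uniformly Lipschitz on a fixed cube of $\mathbb R^k$ containing $E^\top\Xi$. By Bronshtein (1976), such a class has uniform-norm entropy at most $Ct^{-k/2}$. ∎

### C.2 Proof of Theorem 3.2

**Entropy of the potentials.** The class $\mathcal F$ has a Lipschitz parametrization by the sphere. By (3), for $\Lambda\ge1$ and $t\le1$,
$$
\log N(t,\mathcal U_\Lambda)\le C\log(2\Lambda/t). \tag{9}
$$
Let $f=\ell(\langle\theta,\cdot\rangle)$ and $h=\max_\Xi\langle\theta,\cdot\rangle$. Then $g_f\asymp g_\theta$ and $g_f=\ell'(h)g_\theta+O(g_\theta^2)$. The minima defining $u_{f,\mu}$ and $v_{\mu\ell'(h)\theta}$ are both attained where $g_\theta\le C/\mu$. These two functions therefore differ by at most $C/\mu$. Using (9) for $\mu\le1/t$ and Lemma C.1 for $\mu>1/t$, we obtain
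$$
\log N(t,\mathcal U_\infty)\le Ct^{-k/2}. \tag{10}
$$

**Zero residual.** Apply (4) and (10), with $t_0=\frac12n^{-2/k}$ if $k\ge4$ and $t_0=0$ if $k<4$. Lemma A.1 with $\Lambda=\infty$ gives the first three rows for $\tau=0$.

**Positive residual.** Let $k>4$ and $L=\log(1/\tau)\ge1$. If $L\ge n$, the previous case suffices. Otherwise take $\Lambda=\max(1,\Delta^2/(2\tau))$. Use (9) below $t=L^{-2/k}$ and (10) above it. This gives
$$
\int_0^1\sqrt{\log N(t,\mathcal U_\Lambda)}\,dt\le CL^{1/2-2/k}.
$$
The first row follows from (4) and Lemma A.1.

**Radii below $\rho_c$.** Fix $r<r'<\rho_c^2$. As $\Lambda\to\infty$, the quantity $2Pu_{f,\Lambda/2}-Pu_{f,\Lambda}$ tends to $Pu_{f,\infty}\ge\rho_c^2$. The open sets
$$
\{f:2Pu_{f,\Lambda/2}-Pu_{f,\Lambda}>r'\},\qquad\Lambda\ge1,
$$
therefore cover the compact class $\mathcal F$. Let $\bar\Lambda$ be the largest parameter in a finite subcover.

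By (4) and (9), the deviation on $\mathcal U_{\bar\Lambda}$ is at most $m=C\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$. If $3m\le r'-r$, every $f$ satisfies (5) for some $\Lambda\le\bar\Lambda$, and Lemma A.1 applies. Otherwise, enlarging $C$ makes $m\ge\Delta^2/2$, and the lemma applies with $\Lambda=\infty$. ∎

## D Classes with a growth condition

### D.1 Proof of Theorem 3.3(i)

If $\zeta$ is at distance $z$ from $\arg\max f$, then $c(\xi,\zeta)\ge u_{f,\infty}(\xi)-\Delta z$. Hence
$$
0\le u_{f,\infty}-u_{f,\mu}\le\sup_{z\ge0}\,(\Delta z-\mu z^\kappa/A)\le C\mu^{-1/(\kappa-1)}. \tag{11}
$$
At resolution $t$, we can thus truncate $\mu$ at $Ct^{1-\kappa}$. Together with (3), this gives for $1\le\Lambda\le\infty$
$$
\log N(t,\mathcal U_\Lambda)\le C\min\big((\Lambda/t)^\alpha,\ t^{-\kappa\alpha}\big). \tag{12}
$$
If $\kappa\alpha<2$, apply (4) with $t_0=0$ and Lemma A.1 with $\Lambda=\infty$.

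Suppose now that $\kappa\alpha>2$, and write $\eta=\eta_n$. By (11), we can choose $\Lambda=C\eta^{1-\kappa}\ge1$ so that $u_{f,\infty}-u_{f,\Lambda/2}\le\rho_c^2\eta/4$. Then, for all $f$,
$$
2Pu_{f,\Lambda/2}-Pu_{f,\Lambda}\ge\rho_c^2(1-\eta/2).
$$

We apply (4) to $\mathcal U_\Lambda$. If $\alpha<2$, take $t_0=0$ and split the integral at $\eta$. By (12), both parts are $O(\eta^{1-\kappa\alpha/2})$. If $\alpha>2$, take $t_0=\frac12\eta^{1-\kappa}n^{-1/\alpha}\le\frac12$ and use the first bound in (12). In both cases, with probability at least $1-\delta$, the deviation on $\mathcal U_\Lambda$ is at most
$$
m=C\Big(m_n^*(\rho)+\sqrt{\log(2/\delta)/n}\Big).
$$

If $\eta=1-r/\rho_c^2$ and $6m\le\rho_c^2\eta$, then (5) holds and we are done. In every other case $\eta\lesssim m$, because $m_n^*(\rho)=\eta$ when $\eta=n^{-1/(\kappa\alpha)}$. The deviation on $\mathcal U_\infty$ is then at most $m+\rho_c^2\eta/4\lesssim m$, and Lemma A.1 applies with $\Lambda=\infty$. ∎

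### D.2 Proof of Theorem 3.3(ii)

We use Example 4.3.

**Step 1: the assumptions.** Since $k\ge2\kappa\alpha$ and $k\ge2$,
$$
64\le M\asymp(\beta\eta^\kappa)^{-\alpha},\qquad q^2\beta\eta\le C. \tag{13}
$$
The perturbation of $-|s-y|^\kappa$ is supported where $|s-y|\le C\eta$. Its size is $O(\beta\eta^\kappa)$. Its second derivatives are $O(\beta\eta^\kappa q^2+\beta\eta^{\kappa-1}q+\beta\eta^{\kappa-2})$, which is $O(1)$ by (13). Its first derivatives are bounded in the same way, so $\mathcal F$ is bounded in $C^2$.

On the part of the support where $B_{q,J}=0$, which has probability at least $1/4$, we have $|\partial_yf|\ge2$. This gives the gradient condition.

We have $\arg\max f=\{y=s\}$ and $g_f\ge|s-y|^\kappa$. Thus the growth condition holds, and $\rho_c^2=\frac12\int_0^1(2-y)^2dy=7/6$ for all $P\in\mathcal P$.

For the entropy, there are $O(\log^2(2/t))$ pairs $(\eta,\beta)$ with $\beta\eta^\kappa\ge t$, each with at most $2^{Ct^{-\alpha}}$ sets $J$. All other functions are within $Ct$ of a function with $J=\emptyset$. Discretizing $s$ gives $\log N(t,\mathcal F)\le Ct^{-\alpha}$.

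This net also approximates the maximizer sets in Hausdorff distance, so both entropy integrals of AIM are finite when $\alpha<2$. Conversely, fixing $\eta=1$ and varying $J$ gives $2^M$ functions at mutual distance of order $\beta$. This justifies Remark 3.4.

**Step 2: the potentials.** Take $\mu=\mu_0\eta^{1-\kappa}$ and write $B=B_{q,J}$. For $\xi=(x,y)$ in the support and $\zeta=(x',y')$, put $D=s-y\in[1,s_1]$ and $z=s-y'$.

Fix $x'$ and minimize $c(\xi,\zeta)+\mu g_f(\zeta)$ over $z$. Comparison with $z=0$ shows that every minimizer satisfies $\mu|z|^\kappa\le Dz$. Hence $0\le z\le\eta s_1/\mu_0$, where $\chi(z/\eta)=1$. The same argument applies if $\chi$ is replaced by $1$. Therefore
$$
u_{f,\mu}(\xi)=\min_{x'}\Big\{\tfrac12\|x-x'\|^2+H\big(D,1+\beta B(x')\big)\Big\},
$$
where
$$
H(D,\lambda)=\min_z\big\{\tfrac12(D-z)^2+\mu\lambda|z|^\kappa\big\}.
$$
For $\lambda\in[1,2]$, the minimizer in $H$ lies in $(0,D)$, so it is feasible. It solves
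$$
D-z=\kappa\mu_0\lambda(z/\eta)^{\kappa-1}. \tag{14}
$$
Since $D\ge1$ and $2\kappa\mu_0<\frac12$, this forces $z\ge\eta/2$. Hence
$$
H(D,\lambda)-H(D,1)\ge\mu_02^{-\kappa}\eta(\lambda-1).
$$

The difference $u_{f,\mu}(\xi)-H(D,1)$ is thus nonnegative, and it vanishes where $B(x)=0$. Suppose that $B(x)\ge\frac12\max b$. Since $B$ is $q$-Lipschitz, every $x'$ satisfies $B(x')\ge\frac14\max b$ or $\|x-x'\|\ge\max b/(4q)$. The difference is then at least a constant times $\min(\beta\eta,q^{-2})$, which is of order $\beta\eta$ by (13).

The set of such $x$ has volume of order $|J|/M$. Members of $\mathcal P$ share their $y$-marginal, so $H(D,1)$ has the same mean under all of them. For every test triple and every $s$, we conclude that
$$
(P'-P)u_{f,\mu}\gtrsim\gamma\beta\eta. \tag{15}
$$

**Step 3: matching the radius.** Fix $\eta,\beta,J$ and $P$. Let $S_s$ be a Borel selection of minimizers for $u_{f,\mu}$, and put $K(s)=P[c(\xi,S_s\xi)]$.

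The function $u_{f,\mu}-\frac12\|\cdot\|^2$ is concave, and the negative of every minimizer is a supergradient. The minimizer is thus unique almost everywhere. At such points, compactness gives $S_{s'}\xi\to S_s\xi$ as $s'\to s$. By dominated convergence, $K$ is continuous.

At $s=2$ we have $D\le2$, and choosing $z=\eta D$ gives
$$
c(\xi,S_2\xi)\le H(D,2)\le\tfrac12D^2(1-\eta)^2+2\mu_0\eta D^\kappa\le\tfrac12D^2\big(1-\tfrac{31}{32}\eta\big).
$$
At $s=s_1$, the inequality $D-z\le4$ would imply $z>4/\mu_0$, contradicting (14). Hence $K(s_1)\ge8>4\rho_c^2$.

It follows that some $s$ satisfies $K(s)=r-m$ whenever
$$
\rho_c^2\big(1-\tfrac{31}{32}\eta\big)\le r-m\le4\rho_c^2. \tag{16}
$$
Apply Lemma A.2 with $v=u_{f,\mu}$ and $\epsilon=0$, then (15) and Lemma A.3. There is a constant $a_0>0$ such that $(m,0)$ is unattainable whenever (16) holds and $m\le a_0\gamma\beta\eta$.

**Step 4: choosing the scales.** Recall that $\rho_c^2/16\le r\le4\rho_c^2$.

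If $\kappa\alpha<2$, take $\eta=\beta=1$. Then $\gamma\asymp n^{-1/2}$, and (16) holds for $m\le\rho_c^2/32$. This proves the claim in this case.

If $\kappa\alpha>2$, let $\eta$ be the smallest power of two that is at least $\min(1,2\eta_n)$. Then $\eta\asymp\eta_n$. Condition (16) holds for $m\le\rho_c^2\eta_n/32$: use $r\ge\rho_c^2/16$ if $\eta=1$, and $r\ge\rho_c^2(1-\eta_n)$ otherwise. Since $m_n^*(\rho)\le\eta_n$, this allows $m=a\,m_n^*(\rho)$ for small $a$. It remains to choose $\beta$.

- If $\alpha<2$, take $\beta=1$. Then $M\asymp\eta^{-\kappa\alpha}\lesssim n$, so $\gamma\beta\eta\asymp n^{-1/2}\eta^{1-\kappa\alpha/2}$.
- If $\alpha>2$, take a power of two $\beta\le1$ with $\beta\asymp n^{-1/\alpha}\eta^{-\kappa}$. This is possible because $\eta\ge n^{-1/(\kappa\alpha)}$. Then $M\asymp n$, so $\gamma\beta\eta\asymp n^{-1/\alpha}\eta^{1-\kappa}$.

In both cases $\gamma\beta\eta\asymp m_n^*(\rho)$, which completes the proof. ∎
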